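# Convergence of Plug-and-Play Proximal Gradient Descent by Architectural Design Has a Price: Conditional Lower Bounds for Every Polynomial-Time Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned Proximal Networks make Plug-and-Play proximal gradient descent (PnP-PGD) converge for every choice of weights. We ask whether any parameterization can offer this guarantee without losing expressivity, and give two conditional, asymptotic negative answers. First, suppose that one-way functions secure against polynomial-size circuits exist. Then, at any fixed noise level, there is a prior on which a polynomial-time denoiser has vanishing mean-squared error, while no polynomial-time denoiser that makes PnP-PGD converge on all least-squares problems beats multiplication by a scalar. Under the tensor PCA conjecture, a similar gap holds for slightly biased rank-one tensors in strong noise. Second, unless the polynomial hierarchy collapses, no polynomial-time architecture with this guarantee for all weights can approximate every polynomial-time convex proximal operator to per-pixel error $1/100$ with polynomially many bits of weights.

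## 1. Introduction

In a linear inverse problem, an unknown $\bar x\in\mathbb R^n$ is to be estimated from $y=A\bar x+\epsilon$. The variational approach minimizes $\frac12\|Ax-y\|^2+\varphi(x)$ and accesses the regularizer through its proximal operator,
$$\operatorname{prox}_\varphi(w):=\operatorname*{argmin}_x\left\{\varphi(x)+\tfrac12\|x-w\|^2\right\}.$$
Plug-and-Play (PnP) methods [31] put a learned denoiser in place of this operator.

Pritchard and Parhi [29] identify the main difficulty of PnP theory as finding conditions on the denoiser that imply convergence and can be enforced at no cost in performance. They obtain convergence from the architecture, and leave open the expressivity of that architecture and of its possible replacements. In this work, we show under standard complexity assumptions that some cost remains for every polynomial-time replacement.

### 1.1. A Bayesian Perspective

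Let $X\in\mathbb R^n$ be a random image and let $Z\sim\mathcal N(0,I_n)$ be independent of it. Denoisers are usually trained to minimize the per-pixel risk
$$\operatorname{risk}(D;X,\sigma):=\tfrac1n\,\mathbb E\|D(X+\sigma Z)-X\|^2 .$$
The minimizer is the posterior mean, which is a proximal operator [16]. Requiring a denoiser to be proximal is therefore free when computation is unlimited. Any loss must come from requiring it to be both proximal and efficient.

### 1.2. Plug-and-Play Methods

With the step size absorbed into $A$ and $y$, PnP proximal gradient descent is
$$x_{k+1}:=D\bigl(x_k-A^T(Ax_k-y)\bigr),\qquad \|A\|<1. \tag{PnP-PGD}$$
A Learned Proximal Network (LPN) [12, 29] has the form $D(w)\in\partial\psi_\theta(w)+\alpha w$, where $0<\alpha<1$ and $\psi_\theta$ is a Lipschitz input convex neural network (ICNN) [2]. With an LPN, the steps of (PnP-PGD) are square-summable whatever the weights are [29, Section 4.1].

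### 1.3. Existing Methods

Besides proximal structure, convergence theory relies on Lipschitz bounds [22] or pseudo-contractivity [33]. The experiments in [33] show that denoising quality falls as such constraints are tightened. They cannot tell whether a better parameterization would recover the loss.

The expressivity bounds that we know of concern particular parameterizations. Gagneux et al. [14] give a convex ReLU network that no ICNN of the same shape represents. Hertrich and Loho [20] derive exponential lower bounds for maxout ICNNs from extension complexity. Such bounds leave room for richer architectures, such as the conic networks of [25]. Computing the Lipschitz constant of a given network is NP-hard [32], but an architecture that is safe for all weights never has to check a given network.

Closest in spirit are the separations between robust and ordinary classification of Bubeck et al. [8] and Degwekar et al. [10]. We borrow from them the idea of placing decisive information in a fragile feature. Chandrasekaran and Jordan [9] study how convex relaxation trades denoising risk against running time. To our knowledge, no earlier lower bound applies to convergent or proximal denoisers irrespective of architecture.

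### 1.4. Contributions

Below, *convergent* means that the steps of (PnP-PGD) vanish on every least-squares problem. *Efficient* means computable in polynomial time from polynomially many bits of weights.

**Convergence implies robustness.** Every efficient convergent denoiser, even a discontinuous one, yields an efficient $O(1/t)$-Lipschitz denoiser. The error and the noise level change by factors $1+O(t)$ (Proposition 3.1). This result is unconditional.

**The price in denoising risk.** Assuming one-way functions, we construct a prior on which efficient denoising is asymptotically perfect. On this prior, no efficient convergent denoiser improves asymptotically on the LPN $D(w)=\alpha w$, whose network is zero (Theorem 4.1). Assuming the tensor PCA conjecture, a similar gap holds for biased rank-one tensors (Theorem 4.3).

**The price of a guarantee for all weights.** One might still hope to capture every denoiser that is both efficient and proximal. Unless the polynomial hierarchy collapses, no polynomial-time architecture that is convergent for all weights does so, even approximately (Theorem 5.2). This also covers architectures that are monotone or nonexpansive for all weights.

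These results are asymptotic in $n$. They concern the denoiser itself, and do not bound the reconstruction error of the full iteration.

## 2. Preliminaries

A map $M:\mathbb R^n\to\mathbb R^n$ is *monotone* if $\langle M(w)-M(w'),w-w'\rangle\ge0$ for all $w,w'$. Denoisers are not assumed continuous. We use a weak notion of convergence, which strengthens the lower bounds.

**Definition 2.1 (Convergent denoiser).** A map $D:\mathbb R^n\to\mathbb R^n$ is *convergent* if (PnP-PGD) satisfies $\|x_{k+1}-x_k\|\to0$ for every invertible $A$ with $\|A\|<1$, every $y$, and every $x_0$.

**Definition 2.2 (One-sided Lipschitz).** For $\rho\ge1$, a map $D$ is *one-sided $\rho$-Lipschitz* if $\rho I+D$ is monotone or $\rho I-D$ is monotone.

The next lemma is the only consequence of convergence that we need.

**Lemma 2.3.** If $D$ is convergent, then $I+D$ is monotone.

*Proof.* Otherwise there are $w,w'$ such that $u:=D(w)-D(w')$ and $v:=w'-w$ satisfy $\langle u,v\rangle>\|v\|^2>0$. Set
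$$P:=\frac{vv^T}{\langle u,v\rangle}+\varepsilon\left(I-\frac{uu^T}{\|u\|^2}\right).$$
Then $Pu=v$, and $0\prec P\prec I$ for small $\varepsilon>0$. Take $A:=(I-P)^{1/2}$ and $y:=A^{-1}(w'-PD(w))$. The gradient step is $x\mapsto w'+P(x-D(w))$. It sends $D(w)$ to $w'$ and $D(w')$ to $w$. Starting from $x_0=D(w)$, the iterates alternate between the distinct points $D(w)$ and $D(w')$. ∎

**Remark 2.4 (Other denoiser classes).** Every selection of a proximal operator is monotone, including the averaged and scaled LPNs of [29]. These maps are one-sided $1$-Lipschitz, as are nonexpansive and pseudo-contractive maps. If the average $(1-\lambda)I+\lambda D$ is convergent for some $\lambda\in(0,1]$, then $D$ is one-sided $(2/\lambda)$-Lipschitz by Lemma 2.3.

We next fix the model of computation. A binary string $\theta$ encodes the shape and weights of a model.

**Definition 2.5 (Efficient denoisers and architectures).** An *evaluator* is an algorithm that takes a string $\theta$, a point $w\in\mathbb Q^n$, and an integer $b$, and runs in time polynomial in $b$ and the bit lengths of $\theta$ and $w$. It *computes $D$ from $\theta$* if its output is always within $2^{-b}$ of $D(w)$.

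1. A sequence $D_n:\mathbb R^n\to\mathbb R^n$ is *efficient* if one evaluator computes each $D_n$ from a string of length polynomial in $n$.
2. An *architecture* is a family $D_{n,\theta}:\mathbb R^n\to\mathbb R^n$, indexed by all $n$ and $\theta$, such that one evaluator computes each $D_{n,\theta}$ from $\theta$.

No limit is placed on the data or time used to find the weights. Each lower bound below uses one of the following assumptions.

**(H1)** One-way functions secure against polynomial-size circuits exist.

By [19], (H1) gives polynomial-time pseudorandom generators with any polynomial stretch. Polynomial-size circuits distinguish their output from uniform bits with advantage smaller than every inverse polynomial.

**(H2)** Let $n=d^3$ and $X'=u'\otimes u'\otimes u'$, with $u'$ uniform on $\{\pm1\}^d$. If $\sigma_d\ge d^{3/4+\varepsilon}$ for a fixed $\varepsilon>0$ and all large $d$, then every efficient sequence satisfies $\liminf_d\operatorname{risk}(D_n;X',\sigma_d)\ge1$.

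This is the tensor PCA conjecture, in its estimation form for circuits. See [30, 21, 23] for the model and the evidence.

**(H3)** The polynomial hierarchy does not collapse.

By [4, 7], (H3) implies that no coNP-complete problem has a Merlin–Arthur proof system, that is, polynomial-length proofs checked in randomized polynomial time.

## 3. Lipschitz Substitutes for Convergent Denoisers

An LPN can have an arbitrarily large Lipschitz constant. In this section, we show that this freedom is of little use for denoising. The substitute is the classical Yosida approximation. The key observation is that it nearly preserves the error, point by point, once the signal is slightly amplified.

**Proposition 3.1 (Lipschitz substitute).** Let $D$ be one-sided $\rho$-Lipschitz and let $0<|t|\le1/(2\rho)$. Take $t>0$ if $\rho I+D$ is monotone and $t<0$ otherwise, and put $\mu:=1-|t|\rho$. There is a $(3/|t|)$-Lipschitz map $\hat D$ such that
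$$\|\hat D(w+tx)-x\|\le\mu^{-1}\|D(w)-x\|\qquad\text{for all }w,x\in\mathbb R^n. \tag{3.1}$$
If $D$ ranges over an efficient sequence and each $t$ is rational of polynomial bit length, then the maps $\hat D$ form an efficient sequence.

*Proof.* **Construction.** The map $M:=|t|\rho I+tD$ is monotone. Let $\bar M$ be a maximal monotone extension. By Minty's theorem [26], $J:=(\mu I+\bar M)^{-1}$ is defined everywhere, single-valued, and $\mu^{-1}$-Lipschitz. Moreover, $J(w+tD(w))=w$. Define
$$\hat D(v):=\frac{v-J(v)}{t}.$$
Since $\mu\ge1/2$, this map is $(3/|t|)$-Lipschitz. Inequality (3.1) follows from
$$\hat D(w+tx)-x=\frac{J(w+tD(w))-J(w+tx)}{t}.$$

**A priori bounds.** It remains to approximate $w^*:=J(v)$ for rational $v$. Put $G(w):=w+tD(w)-v$. Monotonicity of $\bar M$ gives
$$\langle G(w),w-w^*\rangle\ge\mu\|w-w^*\|^2\qquad\text{for all }w. \tag{3.2}$$
Compute an integer $R\ge\max\{1,2\|G(0)\|\}$. By (3.2), $w^*$ lies in $\mathcal B:=[-R,R]^n$.

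For $w\in\mathcal B$, choose $p\in\{\pm2nRe_i:i\le n\}$ with $\langle G(w),p\rangle=2nR\|G(w)\|_\infty$. Since $G$ is monotone,
$$nR\|G(w)\|_\infty\le\langle G(w),p-w\rangle\le\langle G(p),p-w\rangle\le3nR\|G(p)\|_\infty .$$
Thus $2n$ evaluations give an integer $L$, of polynomial bit length, with $\|G\|_1+1\le L$ on $\mathcal B$.

**Evaluation.** We use an accuracy certificate in the sense of [28]. Fix a rational $\delta\in(0,1)$ and run the central-cut ellipsoid method [17, Theorem 3.2.1] from a ball around $\mathcal B$. A center outside $\mathcal B$ is cut along a violated face. At a center $w_k\in\mathcal B$, compute $g_k$ with $\|g_k-G(w_k)\|_1\le\delta/(2R)$ and cut along $g_k$, stopping if $g_k=0$.

Unless it stops in this way, the method ensures, in time polynomial in the input length and $\log(1/\delta)$, that
$$\mathcal P:=\{z\in\mathcal B:\langle g_k,w_k-z\rangle\ge0\text{ for all }k\}$$
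has volume less than $(\delta/L)^n$. In either case,
$$\max_{z\in\mathcal B}\min_k\langle g_k,w_k-z\rangle\le\delta .$$
Indeed, this is immediate if some $g_k=0$. Otherwise, a violating $z$ would be a corner of a cube of side $\delta/L$ inside $\mathcal P$.

Linear programming now finds convex weights $\gamma_k$ with $\sum_k\gamma_k\langle g_k,w_k-z\rangle\le\delta$ for all $z\in\mathcal B$. Taking $z=w^*$ and using (3.2) with Jensen's inequality,
$$\mu\Bigl\|\sum_k\gamma_kw_k-w^*\Bigr\|^2\le\sum_k\gamma_k\langle G(w_k),w_k-w^*\rangle\le2\delta .$$
Hence $J(v)$ and $\hat D(v)$ can be computed to $b$ bits in polynomial time. ∎

A convergent denoiser for one prior therefore yields a denoiser for every nearby prior.

**Corollary 3.2 (Transfer between priors).** In the setting of Proposition 3.1, put $D'(w):=\hat D((1+t)w)$ and $\sigma':=\sigma/(1+t)$. For any jointly distributed $X,X'$,
$$\operatorname{risk}(D';X',\sigma')^{1/2}\le\frac{\operatorname{risk}(D;X,\sigma)^{1/2}}{1-|t|\rho}+\frac5{|t|}\left(\frac{\mathbb E\|X-X'\|^2}{n}\right)^{1/2}. \tag{3.3}$$

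*Proof.* Take $Z$ independent of $(X,X')$. Applying (3.1) with $w=X+\sigma Z$ and $x=X$ gives
$$\|D'(X+\sigma'Z)-X\|\le\mu^{-1}\|D(X+\sigma Z)-X\|.$$
Since $|t|\le1/2$, the map $x\mapsto D'(x+\sigma'Z)-x$ is $(5/|t|)$-Lipschitz. Minkowski's inequality finishes the proof. ∎

## 4. Risk Analysis of Convergent Denoisers

We apply Corollary 3.2 to priors that are easy to denoise but lie close to priors that are hard to denoise.

### 4.1. A Pseudorandom Prior

**Theorem 4.1 (The price of convergence).** Assume (H1), and fix $\sigma>0$ and a rational $\kappa\in(0,1/2)$. For all large $n$ there are priors $X_n\in\mathbb R^n$, samplable in polynomial time, such that the following hold:

1. Some efficient sequence of denoisers has risk at most $\exp(-n^{\Omega(1)})$.
2. Every efficient sequence of one-sided $n^{1/2-\kappa}$-Lipschitz denoisers, and hence every efficient sequence of convergent denoisers, satisfies
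$$\liminf_{n\to\infty}\operatorname{risk}(D_n;X_n,\sigma)\ge\frac{\sigma^2}{1+\sigma^2}.$$
3. The risk of $D(w)=w/(1+\sigma^2)$ tends to $\sigma^2/(1+\sigma^2)$.

*Proof.* **The prior.** Let $s:=\lceil n^{\kappa/2}\rceil$ and draw a uniform seed $a\in\{\pm1\}^s$. A pseudorandom generator stretches $a$ to $n^3$ signs $r_{ij}$, with $i\le n$ and $j\le n^2$. The image $X=x(a)$ is defined as follows. Its first $s^2$ pixels form $s$ blocks, each repeating one seed entry $s$ times. The remaining pixels are
$$X_i:=\frac1n\sum_{j=1}^{n^2}r_{ij},\qquad s^2<i\le n .$$
In particular, $X\in[-n,n]^n$.

**Part 1.** Estimate each seed entry by the sign of its block mean, and output $x(\hat a)$. The estimate $\hat a$ is wrong with probability at most $se^{-s/(2\sigma^2)}$. The risk is therefore at most $4n^2se^{-s/(2\sigma^2)}$.

**Part 2.** Let $X'$ be $X$ with its first $s^2$ pixels set to zero, so that $\|X-X'\|=s$. Apply Corollary 3.2 with $\rho:=\lceil n^{1/2-\kappa}\rceil$ and $|t|:=1/(\rho\lceil\log n\rceil)$. The last term of (3.3) is $O(n^{-\kappa/2}\log n)$. We obtain an efficient Lipschitz sequence $D_n'$ and noise levels $\sigma'\to\sigma$ such that
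$$\operatorname{risk}(D_n';X',\sigma')^{1/2}\le(1+o(1))\operatorname{risk}(D_n;X,\sigma)^{1/2}+o(1). \tag{4.1}$$
Clip the output of $D_n'$ to $[-n,n]^n$, which preserves (4.1).

The image $X'$ is computed from the signs $r$ alone. Consider the test that takes $r$, forms $X'$, draws $Z$, and accepts with probability
$$\frac{\|D_n'(X'+\sigma'Z)-X'\|^2}{4n^3}\in[0,1].$$
Since $D_n'$ is efficient and has a polynomial Lipschitz constant, a randomized circuit of polynomial size implements this test up to error $2^{-n}$. By pseudorandomness, the risk of $D'_n$ changes by $o(1)$ when $r$ is replaced by uniform signs.

For uniform signs, the last $n-s^2$ pixels of $X'$ are independent copies of a variable $\xi_n$ that converges in distribution to $\mathcal N(0,1)$. On each such pixel, any estimator has mean-squared error at least
$$\int_{\mathbb R}\left(m_2(z)-\frac{m_1(z)^2}{m_0(z)}\right)dz,\qquad m_j(z):=\mathbb E\bigl[\xi_n^j\,\phi_{\sigma'}(z-\xi_n)\bigr],$$
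where $\phi_{\sigma'}$ is the density of $\mathcal N(0,\sigma'^2)$.

The integrand is nonnegative. It converges pointwise to its counterpart for a standard Gaussian pixel, because $x\mapsto x^j\phi_{\sigma'}(z-x)$ converges uniformly to a bounded continuous function. By Fatou's lemma, the lower limit of the integral is at least the Gaussian value $\sigma^2/(1+\sigma^2)$. Since $s^2=o(n)$, part 2 follows from (4.1).

**Part 3.** Pseudorandomness gives $\mathbb E\|X\|^2/n\to1$. The risk of $\alpha I$ thus tends to $(1-\alpha)^2+\alpha^2\sigma^2$. Take $\alpha=1/(1+\sigma^2)$. ∎

**Remark 4.2 (Sharpness).** Scalar shrinkage attains risk $\sigma^2/(1+\sigma^2)$ on every prior of unit power, so the gap is as large as possible.

The exponent $1/2$ is also sharp. Let $\bar w_j$ be the block means. Multiply the output in part 1 by $\min\{1,2\min_j|\bar w_j|\}$, and output zero if $\|x(\hat a)\|>2\sqrt n$. The factor vanishes wherever $\hat a$ changes, so the new denoiser is $4\sqrt{n/s}$-Lipschitz. Its risk still tends to zero.

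### 4.2. A Rank-One Prior

The same effect appears for separable volumes, with no cryptography in the prior. That side information makes tensor PCA easier was observed in [30].

**Theorem 4.3 (Biased rank-one tensors).** Let $n=d^3$, $\sigma=d^{4/5}$, and $X=u\otimes u\otimes u$, where $u\in\{\pm1\}^d$ has independent entries of mean $\delta:=d^{-1/20}$.

1. Some efficient sequence of denoisers has risk at most $\exp(-d^{\Omega(1)})$.
2. Assume (H2) and fix $\rho\ge1$. Every efficient sequence of one-sided $\rho$-Lipschitz denoisers has $\liminf_d\operatorname{risk}(D_n;X,\sigma)\ge1$, the risk of the zero map.

*Proof.* Let $\hat u_i$ be the sign of the sum of the $i$th slice of the noisy tensor, and output $\hat u^{\otimes3}$. Given $u$, that sum is Gaussian with mean $u_i(\sum_ju_j)^2$ and standard deviation $\sigma d$. By Hoeffding's inequality, $\sum_ju_j\ge\delta d/2$ except with probability $e^{-\delta^2d/8}$. On this event, the mean is at least $d^{1/10}/4$ standard deviations from zero. The risk is therefore at most $4e^{-\delta^2d/8}+4de^{-d^{1/5}/32}$.

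For part 2, couple $u$ to a uniform $u'$ so that $\Pr(u_i\ne u_i')=\delta/2$. Then $X':=u'^{\otimes3}$ satisfies $\mathbb E\|X-X'\|^2\le6\delta n$. Apply Corollary 3.2 with $|t|=1/\lceil\log d\rceil$. The last term of (3.3) tends to zero, $|t|\rho\to0$, and $\sigma'\ge d^{0.79}$ for large $d$. By (H2), the left side of (3.3) has lower limit at least $1$. ∎

## 5. Expressivity of Convergent Architectures

Section 4 exhibits efficient denoisers that no efficient proximal operator matches. We now ask an architecture to represent only maps that already are efficient proximal operators of convex functions.

The idea is that the weights of a safe architecture can serve as a proof. To use this, we need maps that are proximal when a system of equations is unsolvable, and that disagree with every safe map on many samplable points when it is solvable. Linear codes provide this, because a single short codeword gives every codeword a close neighbor.

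We write binary linear codes as subgroups of $\{\pm1\}^n$ under the entrywise product $\odot$. A *character* is a homomorphism from the code to $\{\pm1\}$. Solvability of quadratic equations over $\mathbb F_2$ is NP-complete, and we take the equations of a system to be linearly independent. The next result is proved in the supplementary materials, Section SM1.

**Proposition 5.1 (Minimum distance is hard even with a decoder).** Fix $\zeta>0$. From a system $Q$ of quadratic equations in $m$ variables over $\mathbb F_2$, one can construct in polynomial time generators of a linear code $\mathcal C\subseteq\{\pm1\}^n$, a circuit for a character $\chi$ of $\mathcal C$, and a circuit $\operatorname{Dec}$. The length $n\ge m$ depends only on $m$ and $\zeta$, and the following hold:

1. If $Q$ is unsolvable, then $\operatorname{Dec}(y)=c$ whenever $y\in\{\pm1\}^n$ differs from $c\in\mathcal C$ in at most $n/16$ positions.
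2. If $Q$ is solvable, then some $c^*\in\mathcal C$ with $\chi(c^*)=-1$ has at most $\zeta n$ entries equal to $-1$.

**Theorem 5.2 (No convergent architecture is complete).** Assume (H3) and fix $\rho\ge1$. Let $(D_{n,\theta})$ be an architecture whose members are all one-sided $\rho$-Lipschitz, as holds if they are all convergent. There is an efficient sequence $T_n=\operatorname{prox}_{\varphi_n}$, with $\varphi_n$ convex, with the following property. For every polynomial $p$, infinitely many $n$ satisfy
$$\min_{|\theta|\le p(n)}\ \sup_{w\in[-2,2]^n}\frac{\|D_{n,\theta}(w)-T_n(w)\|}{\sqrt n}>\frac1{100}.$$

*Proof.* We may take $\rho$ to be an integer. Put $\tau:=10^{-4}/\rho$ and choose $\nu>0$ so small that
$$\frac{\tau-\nu}{48}-\left(\frac2{97}+\frac\nu2\right)(\tau+\nu)>\rho(\tau+\nu)^2. \tag{5.1}$$
This is possible because at $\nu=0$ the inequality reads $\tau/4656>\rho\tau^2$. Apply Proposition 5.1 with $\zeta:=\nu^2/4$.

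**The target.** Suppose $Q$ is unsolvable, and let $r:=\sqrt n/4$. If $\|w-c\|<r$ for some $c\in\mathcal C$, then $\operatorname{sign}(w)$ differs from $c$ in fewer than $n/16$ positions. Hence $\operatorname{Dec}(\operatorname{sign}w)=c$, and the open balls of radius $r$ around codewords are disjoint. With $\mathbf 1$ the all-ones vector, define
$$\omega(z):=\left(1-\frac{\|z\|^2}{r^2}\right)_+^2,\qquad B(z):=\frac{\langle\mathbf 1,z\rangle}{96}\,\omega(z),$$
$$\Psi_Q(w):=\frac{\|w\|^2}4+\sum_{c\in\mathcal C}\chi(c)B(w-c).$$

For $\|z\|<r$ we have $\|\nabla\omega\|\le2/r$ and $\|\nabla^2\omega\|\le8/r^2$. Since $\|\mathbf 1\|=4r$, this gives $\|\nabla^2B\|\le(16+32)/96=1/2$. The gradient $\nabla B$ is continuous and vanishes for $\|z\|\ge r$, so the sum has a $1/2$-Lipschitz gradient.

Thus $\Psi_Q$ is convex and $T_Q:=\nabla\Psi_Q$ is $1$-Lipschitz. By Moreau's characterization [27], $T_Q$ is the proximal operator of a convex function. One call to $\operatorname{Dec}$ identifies the only term of the sum that can be nonzero, so $\Psi_Q$ and $T_Q$ are computable from $Q$ in polynomial time. Finally,
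$$T_Q(c)=\frac c2+\frac{\chi(c)}{96}\mathbf 1\qquad\text{for all }c\in\mathcal C. \tag{5.2}$$

**The sequence.** For an unsolvable $Q$ of code length $n$, let $\ell(Q)$ be the least length of a string $\theta$ with $\|D_{n,\theta}-T_Q\|\le\sqrt n/100$ on $[-2,2]^n$. Set $\ell(Q)=\infty$ if there is none.

Finitely many systems have code length $n$, and each has a description of length polynomial in $n$. Let $T_n:=T_Q$ for an unsolvable one that maximizes $\ell(Q)$. If there is none, let $T_n:=I/2$. This sequence is efficient.

If the theorem fails for it, then there is a polynomial $p$ with $\ell(Q)\le p(n)$ for all but finitely many unsolvable $Q$. We show that unsolvability then has a Merlin–Arthur proof system. The finitely many exceptions are built into the verifier.

**The verifier.** The proof is a string $\theta$ of length at most $p(n)$. Write $D:=D_{n,\theta}$. The verifier draws a uniform $c\in\mathcal C$ and estimates
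$$e(c):=\max_{h\in\{0,\tau,-\tau\}}\frac1{\sqrt n}\left\|D(c+h\mathbf 1)-\frac c2-\frac{\chi(c)}{96}\mathbf 1\right\|.$$
It uses enough precision to accept whenever $e(c)\le1/98$ and to reject whenever $e(c)>1/97$.

**Completeness.** If $Q$ is unsolvable, take $\theta$ attaining $\ell(Q)$. By (5.2) and the Lipschitz bound on $T_Q$, every codeword has $e(c)\le1/100+\tau\le1/98$. The verifier always accepts.

**Soundness.** Let $Q$ be solvable and $\theta$ arbitrary. The code splits into pairs $\{c,c'\}$ with $c'=c\odot c^*$, $\chi(c)=1$, and $\chi(c')=-1$. Each pair satisfies $\|c-c'\|\le\nu\sqrt n$.

Suppose both members of a pair are accepted. For $h=\pm\tau$ and $w:=c+h\mathbf 1$,
$$\left\|D(w)-D(c')-\tfrac1{48}\mathbf 1\right\|\le\left(\tfrac2{97}+\tfrac\nu2\right)\sqrt n,\qquad\|w-c'-h\mathbf 1\|\le\nu\sqrt n .$$
By (5.1),
$$\operatorname{sign}(h)\,\langle D(w)-D(c'),w-c'\rangle>\rho\|w-c'\|^2 .$$
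The choice $h=\tau$ shows that $\rho I-D$ is not monotone. The choice $h=-\tau$ shows that $\rho I+D$ is not monotone. This contradicts the assumption on the architecture, so the verifier accepts with probability at most $1/2$.

A coNP-complete problem thus has a Merlin–Arthur proof system, contrary to (H3). ∎

The theorem also limits every replacement for the ICNN itself.

**Corollary 5.3 (Convexity by design).** Assume (H3). Let $\psi_{n,\theta}:\mathbb R^n\to\mathbb R$ be convex for all $n,\theta$, and suppose that some choice of subgradients forms an architecture. There is an efficiently computable sequence of convex functions $\Psi_n$ with $1$-Lipschitz gradients such that, for every polynomial $p$, infinitely many $n$ satisfy
$$\min_{|\theta|\le p(n)}\ \sup_{\|w\|\le3\sqrt n}|\psi_{n,\theta}(w)-\Psi_n(w)|>\frac n{40000}.$$

*Proof.* Subgradient selections are monotone, so Theorem 5.2 applies. Let $\Psi_n$ be the potentials in its proof, and put $h:=\sqrt n/100$. Suppose $|\psi_{n,\theta}-\Psi_n|\le h^2/4$ on the ball. For $w\in[-2,2]^n$, $g\in\partial\psi_{n,\theta}(w)$, and any unit vector $v$,
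$$h\langle g,v\rangle\le\Psi_n(w+hv)-\Psi_n(w)+\tfrac12h^2\le h\langle T_n(w),v\rangle+h^2 .$$
Hence $\|g-T_n(w)\|\le\sqrt n/100$, which Theorem 5.2 excludes for infinitely many $n$. ∎

## 6. Conclusion and Future Work

We identified two separate costs of convergence by design. Assuming one-way functions, requiring (PnP-PGD) to converge on all least-squares problems can remove the entire advantage of an efficient denoiser over scalar shrinkage. Assuming the polynomial hierarchy does not collapse, requiring this for all weights also excludes some efficient denoisers that are themselves convergent. Neither cost can be removed by changing the activation, the training procedure, or the polynomial-time parameterization.

The polynomials in Section 5 have very large degree, and we make no claim about the size of either gap on natural images. Corollary 3.2 suggests a way to study the first one, by measuring how much good denoisers depend on features of low energy. Our definition of convergence also leaves out guarantees for a single forward operator and methods with a line search. Whether these can avoid the loss remains open.

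# Supplementary Materials

## SM1. Codes with a Hard Minimum Distance and an Explicit Decoder

In this section, we prove Proposition 5.1. Hardness of approximating the minimum distance is due to [11], and we use the rank-based gap of [3, 5]. The new requirement is a decoder whose radius in the unsolvable case far exceeds the minimum distance in the solvable case. We build it from list decoding of concatenated and tensor codes [24, 15], a soft form of generalized minimum distance decoding [13], and distance amplification as in [1].

Weights and distances are fractions of the block length. We identify $\mathbb F_2$ with $\{\pm1\}$ through $b\mapsto(-1)^b$.

*Proof of Proposition 5.1.*

**Step 1: A list-decodable code.** Let $q$ be the least power of two with $q\ge10^6(m+1)$, and let $N:=q^2$. Identify $\mathbb F_q$ with $\mathbb F_2^{\log_2q}$. For $x\in\mathbb F_2^{m+1}$, put $p_x(\alpha):=\sum_{i=0}^mx_i\alpha^i$ and define
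$$Gx:=\bigl(\langle p_x(\alpha),b\rangle\bigr)_{\alpha,b\in\mathbb F_q}\in\mathbb F_2^N .$$
Let $C_0$ be the image of $G$. A nonzero $p_x$ has at most $m$ roots. Hence $G$ is injective, and nonzero codewords have weight between $(1-10^{-6})/2$ and $1/2$.

The *list* of $y\in\{\pm1\}^N$ is the set of codewords within distance $0.45$ of $y$. These are the codewords with correlation at least $0.1$. Distinct codewords have correlation at most $10^{-6}$. If the list has $K$ members, applying Cauchy–Schwarz to their sum gives $(0.1K)^2\le K+10^{-6}K^2$. Thus $K\le100$.

The list is computable in polynomial time. Collect all pairs $(\alpha,v)$ such that block $\alpha$ of $y$ has correlation at least $1/20$ with $((-1)^{\langle v,b\rangle})_b$. By Parseval's identity, there are $P\le400q$ pairs. The polynomial of any listed codeword passes through at least $q/20$ of them.

The Guruswami–Sudan algorithm [18], with deterministic root finding [6], finds every polynomial of degree at most $m$ through more than $\sqrt{mP}$ of $P$ given points, in time polynomial in $P$ and $q$. This suffices, because $\sqrt{mP}\le q/50$.

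**Step 2: Encoding the equations.** Introduce $x_0=1$ and write each equation of $Q$ as $\sum_{i,j=0}^ma_{ij}x_ix_j=0$. Let $\mathcal V$ be the space of symmetric matrices $M$ over $\mathbb F_2$ such that $M_{ii}=M_{0i}$ for every $i$ and $\sum_{i,j}a_{ij}M_{ij}=0$ for every equation.

A symmetric matrix of rank one equals $xx^T$ with $x\ne0$. If it lies in $\mathcal V$, then $x_i=x_0x_i$ for all $i$, which forces $x_0=1$. The rank-one members of $\mathcal V$ therefore correspond exactly to solutions of $Q$. Define
$$C_1:=\{GMG^T:M\in\mathcal V\},$$
a code of length $n_1:=N^2$ whose rows and columns lie in $C_0$.

If $Q$ has a solution $x$, then $c_1^*:=(Gx)(Gx)^T$ has weight at most $1/4$.

If $Q$ is unsolvable, every nonzero codeword has rank at least two. It then has distinct nonzero columns $v,v'$, whose supports together cover a fraction
$$\tfrac12\bigl(\operatorname{wt}(v)+\operatorname{wt}(v')+\operatorname{wt}(v+v')\bigr)\ge\tfrac32\cdot0.49$$
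of the rows. Each of these rows has weight at least $0.49$. Hence $C_1$ has minimum distance at least $0.36$.

**Step 3: List decoding $C_1$ to radius $0.15$.** Given an $N\times N$ array, compute the lists of all its rows and columns. For every $60$-tuple of columns, and every choice of one list member for each, do the following.

1. Replace each row by a member of its list that agrees with the chosen columns. If there is none, mark the row as erased and fill it with $+1$.
2. Replace each column of the new array by a member of its own list that disagrees with at most $0.01N$ unerased entries. If some column has none, discard this choice.
3. Output the result if it lies in $C_1$.

There are polynomially many choices. We claim that every $c\in C_1$ within distance $0.15$ of the input is output.

Call a row or column *good* if it is within distance $0.45$ of its counterpart in $c$. At most a third of the rows, and at most a third of the columns, are not good. A *decoy* is a row index together with a member of that row's list other than the row of $c$. There are at most $100N$ decoys.

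Each decoy differs from $c$ in at least $(0.49-1/3)N>0.15N$ good columns. Sampling good columns independently shows that some $60$-tuple of them is consistent with at most $100N\cdot0.85^{60}<0.01N$ decoys.

Take this tuple, with the columns of $c$ as the chosen list members. After the first stage, at most $N/3$ rows are erased and at most $0.01N$ other rows are wrong. Each column of $c$ is therefore in the list used in the second stage and passes its test. Any other codeword disagrees with at least $(0.49-1/3-0.01)N>0.01N$ unerased entries. So $c$ is output.

**Step 4: Widening the gap.** Let $\Delta:=0.3$, and write $|y|_1$ for the mean absolute value of the entries of $y$. For $y\in[-1,1]^{n_1}$, define
$$S(y):=\begin{cases}\bigl(1-|y-\hat c|_1/\Delta\bigr)\,\hat c,&\text{if some }\hat c\in C_1\text{ has }|y-\hat c|_1<\Delta,\\[2pt]0,&\text{otherwise,}\end{cases}$$
taking the first such $\hat c$ if there are several.

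This map is computable in polynomial time. If $y$ is rounded at a uniform threshold in $[-1,1]$, its expected distance from $\hat c$ is $|y-\hat c|_1/2<0.15$. It therefore suffices to run Step 3 on each of the at most $n_1+1$ roundings.

If $Q$ is unsolvable, then
$$\|S(y)-c\|_\infty\le|y-c|_1/\Delta\qquad\text{for all }c\in C_1. \tag{SM1.1}$$
When $\hat c=c$, equality holds. When there is no $\hat c$, the left side is $1$ and the right side is at least $1$. When $\hat c\ne c$, Step 2 gives $|\hat c-c|_1\ge0.72\ge2\Delta$. The left side is then at most $2-|y-\hat c|_1/\Delta\le|y-c|_1/\Delta$.

Let $C_2:=C_1^{\otimes k}$ be the tensor power over $\mathbb F_2$, of length $n_2:=n_1^k$, for a constant $k$ chosen below. Every axis-parallel line of a codeword lies in $C_1$. Given an array $y$, apply $S$ to all lines along the first axis, then along the second, and so on.

Suppose $Q$ is unsolvable and $c\in C_2$. By (SM1.1) and induction, the absolute error of an entry after $j$ rounds is at most $\Delta^{-j}$ times the mean of the initial absolute errors over the first $j$ indices. After $k$ rounds, every entry is within $\Delta^{-k}|y-c|_1$ of $c$. Taking signs therefore corrects any fraction of errors below $\Delta^k/2$.

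If $Q$ is solvable, then $C_2$ contains $(c_1^*)^{\otimes k}$, of weight at most $4^{-k}$.

**Step 5: Restoring the radius.** Let $\ell:=\lceil33\Delta^{-k}\rceil$. Encode $c\in C_2$, written in signs, as
$$\Bigl(\prod_{j\in U}c_{I_j}\Bigr)_{I\in[n_2]^\ell,\ U\subseteq[\ell]} .$$
This is an injective homomorphism. Its image is the code $\mathcal C$, of length $n=(2n_2)^\ell$. The block indexed by $I$ is the Hadamard encoding of $(c_{I_1},\dots,c_{I_\ell})$.

The circuit $\operatorname{Dec}$ first decodes each block to a nearest Hadamard codeword. It then estimates $c_i$ by a majority vote over all pairs $(I,j)$ with $I_j=i$. Finally, it applies Step 4 and re-encodes.

Suppose $Q$ is unsolvable and at most $1/16$ of the entries are corrupted. A block can be decoded wrongly only if at least a quarter of it is corrupted. The set $W$ of wrongly decoded blocks therefore has density at most $1/4$.

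Let $F\subseteq[n_2]$ be the set of wrong votes, of density $f$. For uniform $I$, the count $H:=\#\{j:I_j\in F\}$ has mean $f\ell$ and variance at most $f\ell$. At least half of the pairs $(I,j)$ with $I_j\in F$ have $I\in W$. Hence
$$\frac{f\ell}2\le\mathbb E[H\mathbf 1_W]\le\frac{f\ell}4+\sqrt{f\ell}.$$
This gives $f\le16/\ell<\Delta^k/2$, so Step 4 recovers $c$. Part 1 follows.

Suppose $Q$ is solvable, and let $c^*$ be the encoding of $(c_1^*)^{\otimes k}$. A block of $c^*$ contains a $-1$ only if some $I_j$ lies in the support of $(c_1^*)^{\otimes k}$. The weight of $c^*$ is thus at most $\ell4^{-k}\le34(5/6)^k$. Choose $k$ so that this is at most $\zeta$.

The encodings above give a linear isomorphism between $\mathcal V^{\otimes k}$ and $\mathcal C$, computable in both directions by Gaussian elimination. Let $\chi$ be the character corresponding to the $k$th tensor power of the functional $M\mapsto M_{00}$. Since $(xx^T)_{00}=1$, we have $\chi(c^*)=-1$, which proves part 2. As $k$ and $\ell$ depend only on $\zeta$, the whole construction takes polynomial time. ∎
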